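# Detecting Cycles in Dynamic Graphs over Solvable Matrix Groups in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose each edge of a finite digraph carries an invertible rational $n\times n$ matrix, and that these matrices generate a virtually solvable group. We give a deterministic polynomial time algorithm that finds every edge lying on a cycle whose labels multiply to the identity. The dimension $n$ is part of the input and the entries are written in binary. For translation labels this is the zero cycle problem of Kosaraju and Sullivan. For digraphs with one vertex it is the Identity Problem, which for virtually solvable groups was known only to be decidable. The algorithm rests on a duality theorem: in a strongly connected digraph, either every edge lies on such a cycle, or some edge is excluded by an affine action on the real line of a subgroup of index at most $n^2$. We also show that the problem is coNP-hard for triangular $2\times2$ matrices whose entries are Laurent polynomials in an unbounded number of variables.

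## 1 Introduction

A dynamic graph is an infinite digraph in which one finite pattern repeats under a group of symmetries. It is specified by a finite digraph with group elements on its edges. It has a cycle exactly when the labels along some closed walk of the finite digraph multiply to the identity. For the translation group $\mathbb Z^k$, the question goes back to Karp, Miller and Winograd [14] and to Iwano and Steiglitz [13]. Kosaraju and Sullivan [15] solved it in polynomial time by repeatedly decomposing the digraph with linear programs. Cohen and Megiddo [8] gave strongly polynomial algorithms for fixed $k$. We ask how far polynomial time extends when the symmetries do not commute.

For matrix labels the case of one vertex is already hard. It contains the *Identity Problem* (does a finitely generated semigroup contain $I$?) and the *Group Problem* (is the semigroup a group?). Both are undecidable for $4\times4$ integer matrices [5]. By the Tits alternative, a finitely generated matrix group either contains a nonabelian free group or is *virtually solvable*, meaning that it has a solvable subgroup of finite index. Beals [3] showed how to tell these cases apart in polynomial time.

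On the solvable side, polynomial time algorithms are known for commuting matrices [1] and for unitriangular groups of nilpotency class at most ten [9]. Shafrir [22] and Bodart, Ciobanu and Metcalfe [6] proved decidability for all finitely generated nilpotent groups, and in view of their work and [9] we regard the unitriangular case as essentially known. Dong [10] proved decidability for metabelian groups. Building on these results, Bodart and Dong [7] proved decidability for all virtually solvable matrix groups over the algebraic numbers. As far as we know, no polynomial bound was available for that class, or for polycyclic groups in general.

Here we show that **cycle detection is in P whenever the labels are rational matrices generating a virtually solvable group** (Theorem 5.2). The algorithm is uniform: the group, the dimension and the digraph are all part of the input. It follows that the Identity and Group Problems for these groups are in P, also over a number field given with the input. Cycle detection is also in P for dynamic graphs over any fixed virtually polycyclic group. The restriction to identity products matters, since reaching an arbitrary target is undecidable even for unitriangular matrices [20].

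The linear programs of [15] detect only homomorphisms to $\mathbb R$, and these do not suffice. The maps $t\mapsto2t+1$ and $t\mapsto t/2+1$ cancel under every such homomorphism. Yet no product of them is the identity, because both are increasing and move $0$ upward. Our duality theorem (Theorem 4.4) says that, on a cover with at most $n^2$ sheets, obstructions of this affine kind are the only ones. We then show that they all lie in polynomially many computable linear spaces, although the smallest index of a solvable subgroup may be exponential.

Several ideas come from earlier work. The outer loop of the algorithm is that of [14, 15]. Lemmas 4.2 and 4.3 are versions of the nilpotent results in [6, 7, 22], and we include their short proofs. Affine actions on the line play an analogous role in Lawson's work on semigroups in solvable Lie groups [16] and in Plante's work on solvable group actions [18]. Section 3 computes a Levi decomposition, whose existence is classical.

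Section 2 sets up the linear programs. Section 3 puts the labels in a normal form. Section 4 proves the duality theorem, and Section 5 gives the algorithm. Section 6 treats transcendental entries, and Section 7 lists open problems.

## 2 Linear Programming Framework

**Definition 2.1** A *labeled digraph* $(G,T)$ is a finite digraph $G(V,E)$, with loops and parallel edges allowed, together with a map $T:E\to GL_n(\mathbb Q)$. The label of a walk $\langle e_1,\dots,e_q\rangle$ is $T(e_1)\cdots T(e_q)$. An *identity cycle* is a non-empty closed walk, not necessarily simple, with label $I$. An edge is *live* if it lies on an identity cycle.

Until Section 5, $G$ is strongly connected and has a fixed root $v_0$. Let $S$ be the monoid of labels of closed walks at $v_0$, and let $H$ be the group generated by $S$. If $S$ is a group then every edge is live: take a closed walk at $v_0$ through the edge, and append one with the inverse label.

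We may assume that the edge labels generate $H$. Let $t_x$ be the label of a simple path from $v_0$ to $x$, and relabel each edge $e:x\to y$ by $t_xT(e)t_y^{-1}$. This preserves $S$ and all identity cycles. If $r$ is the original label of a walk from $y$ to $v_0$, the new label is $(t_xT(e)r)(t_yr)^{-1}$, which lies in $H$.

**Definition 2.2** Let $H'\le H$ have finite index. Choose a representative $r_\omega$ of each right coset $\omega$, with $r_{H'}=I$. The *cover* defined by $H'$ has vertices $(x,\omega)$ and root $(v_0,H')$. Each edge $e:x\to y$ has, for each $\omega$, a *lift* from $(x,\omega)$ to $(y,\omega T(e))$ with label $r_\omega T(e)r_{\omega T(e)}^{-1}$.

The labels of the cover are the Schreier generators of $H'$. The closed walks at its root have label set $S\cap H'$. A submonoid of a finite group is a subgroup, so $S$ is transitive on the cosets, and the cover is strongly connected. An identity cycle lifts to an identity cycle from every starting coset. Hence every lift of a live edge is live.

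**Definition 2.3** An *affine action* of $H'$ is a pair $(\mu,b)$, where $\mu:H'\to\mathbb R_{>0}$ is a homomorphism and $b:H'\to\mathbb R$ satisfies
$$b(gh)=b(g)+\mu(g)b(h).$$
The element $g$ acts on $\mathbb R$ by $g(t)=\mu(g)t+b(g)$. A *potential* is a real function $p$ on the vertices of the cover such that $p(\xi)\le g(p(\eta))$ for every edge $\xi\to\eta$ with label $g$. An edge is *strict* if its inequality is strict.

**Theorem 2.4** *Fix an affine action of $H'$.*

*(a) If a lift of $e$ is strict for some potential, then $e$ is not live.*

*(b) Suppose some $t_0\in\mathbb R$ satisfies $s(t_0)\ge t_0$ for all $s\in S\cap H'$, and some element of $S\cap H'$ acts as a non-zero translation. Then there is a potential with a strict edge.*

**Proof:** All the maps are strictly increasing. Composing the inequalities around an identity cycle through a strict edge would give $p(\xi)<p(\xi)$. This proves (a).

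For (b), let $p(\xi)$ be the infimum of $g(t_0)$ over the labels $g$ of walks from $\xi$ to the root. If $h$ labels a fixed walk from the root to $\xi$, then $g(t_0)\ge h^{-1}(t_0)$, so the infimum is finite. Prepending an edge to a walk shows that $p$ is a potential. If no edge were strict, every element of $S\cap H'$ would fix the value of $p$ at the root. A non-zero translation fixes no point. ∎

**Definition 2.5** Fix $H'$ and $\mu$, and let $b$ range over a linear space of functions for which $(\mu,b)$ is an affine action. The *potential LP* for an edge of the cover has unknowns $p$ and $b$. Its constraints are the inequalities of Definition 2.3, with the requirement that the given edge have slack at least $1$.

The inequalities are homogeneous in $(p,b)$. So this LP is feasible exactly when the edge is strict for some permitted $b$ and some potential.

We use four published deterministic polynomial time algorithms.

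- **(P1)** Given generators of an algebra of rational matrices, compute a basis, the radical, and the simple components of the semisimple quotient with their centers [11]. Taking the commutative components and isolating real roots, we can also list all unital homomorphisms from the algebra to $\mathbb R$. Each is given as a map onto a real number field.
- **(P2)** Given generators of a subgroup of $GL_d(\mathbb Q)$, decide whether it is finite [2].
- **(P3)** Given non-zero elements of a number field, compute a basis of the lattice of their multiplicative relations [12, 1].
- **(P4)** Decide the feasibility of a linear program over a real number field, in time polynomial in the degree of the field and the size of the input [4].

## 3 A Normal Form for Solvable Labels

From now on $H$ is virtually solvable, and $g_1,\dots,g_m$ are the edge labels that generate it. A bar denotes Zariski closure in $GL_n(\mathbb C)$, and $X^0$ is the identity component of an algebraic group $X$. Subscripts $\mathbb R$ and $\mathbb C$ denote extension of scalars. We use standard facts on algebraic groups [23].

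Let $J$ be the radical of the algebra spanned by $H$. Using (P1), change to a basis adapted to the chain $\mathbb Q^n\supseteq J\mathbb Q^n\supseteq J^2\mathbb Q^n\supseteq\cdots$. Then $H$ is block upper triangular, and it acts completely reducibly on each diagonal block.

**Definition 3.1** Let $\pi(g)$ be the block diagonal part of $g$, let $u(g)=g\pi(g)^{-1}$, and let $D=\overline{\pi(H)}$. Let $\mathfrak T$ be the space of strictly block upper triangular rational matrices. Let $\mathfrak T_w$ consist of those supported on the $w$-th block superdiagonal and above, so that $\mathfrak T_1=\mathfrak T$ and $\mathfrak T_n=0$. The group $H$ acts on $\mathfrak T$ by $g\cdot X=\pi(g)X\pi(g)^{-1}$. Let $B$ be the algebra spanned by these operators.

The group $D^0$ is connected, solvable and completely reducible, so it is a torus. Hence every algebraic representation of $D$ is completely reducible. This also holds over $\mathbb Q$ for representations defined over $\mathbb Q$. In particular $B$ is semisimple.

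The operators $1-g$ for $g\in H$ span a two-sided ideal of $B$, equal to $\sum_iB(1-g_i)$. Let $\varepsilon$ be the identity element of this ideal. By linear algebra we find $\beta_i\in B$ with
$$\varepsilon=\sum_i\beta_i(1-g_i),\qquad \varepsilon\beta_i=\beta_i .$$
Define the *defect* to be $\Delta=\sum_i\beta_i\cdot\log u(g_i)$. The labels are in *normal form* if $\Delta=0$.

**Theorem 3.2** *In polynomial time we can conjugate the labels by a rational matrix so that they are in normal form.*

**Proof:** In one round we replace each $g_i$ by $(I+\Delta)^{-1}g_i(I+\Delta)$. This leaves $\pi(g_i)$ and $\beta_i$ unchanged. It replaces $u(g_i)$ by
$$(I+\Delta)^{-1}\,u(g_i)\,(I+g_i\cdot\Delta).$$
Suppose $\Delta\in\mathfrak T_w$. Modulo $\mathfrak T_{w+1}$, the round subtracts $(1-g_i)\cdot\Delta$ from $\log u(g_i)$. The new defect is therefore congruent to $\Delta-\varepsilon\cdot\Delta=0$. After $n-1$ rounds the defect vanishes.

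It remains to bound the numbers. Give weight $w$ to the entries on the $w$-th block superdiagonal. A round replaces the entries of the matrices $u(g_i)-I$ by polynomials in those entries. The polynomials are the same in every round, and each monomial in the polynomial for an entry of weight $w$ has total weight $w$.

These polynomials arise from a bounded number of steps, each a linear map or a matrix polynomial of degree at most $n$. So there is an integer $q$, with polynomially many bits, that is a common denominator of their coefficients and bounds the sum of the absolute values of the coefficients of each.

Suppose that for every $w$ the entries of weight $w$ are integer multiples of $L^{-w}$ and have absolute value at most $L^w$. After one round the same holds with $qL$ in place of $L$. Thus all numbers have polynomial length throughout. ∎

Assume from now on that the labels are in normal form.

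**Definition 3.3** Let $\mathfrak u$ be the smallest $B$-invariant Lie subalgebra of $\mathfrak T$ containing every $\log u(g_i)$. Put
$$U=\exp\mathfrak u_{\mathbb C},\qquad M=\mathfrak u/[\mathfrak u,\mathfrak u].$$
Then $H\subseteq U\rtimes D$. Let $c(g)$ be the class of $\log u(g)$ in $M$. Finally, put
$$H^0=H\cap\overline H^{\,0},\qquad N=[H^0,H^0].$$

The Baker–Campbell–Hausdorff formula gives $c(gh)=c(g)+g\cdot c(h)$. The vectors $c(g_i)$ generate $M$ as a module. Since $U$ acts trivially on $M$, the action of $g$ on $M$ agrees with conjugation by $g$.

We can compute $M$, its action and the $c(g_i)$ in polynomial time. First find a basis of the $B$-module generated by the $\log u(g_i)$. Then, for each length below $n$, retain a linearly independent spanning set of iterated brackets of these basis elements.

The subgroup $H^0$ is normal of finite index in $H$, and it is dense in $\overline H^{\,0}$. As $D^0$ is abelian, $N\subseteq U$. Let $\mathfrak n\subseteq\mathfrak u$ be the rational Lie algebra generated by $\log N$. By Mal'cev's theorem, every element of $\exp\mathfrak n$ has a positive power in $N$ [21, Chapter 6]. The algorithm never computes $H^0$, $N$ or $\mathfrak n$.

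**Theorem 3.4** *We have $\overline H=U\rtimes D$. If $\mathfrak g$ is the Lie algebra of this group, then $[\mathfrak g,\mathfrak g]\subseteq\mathfrak n_{\mathbb C}$. In particular $[\mathfrak u,\mathfrak u]\subseteq\mathfrak n$.*

**Proof:** The map $\pi:\overline H\to D$ is onto. Its kernel $\overline H\cap U$ is $\exp\mathfrak u'$ for a Lie subalgebra $\mathfrak u'$ of $\mathfrak u_{\mathbb C}$. The image $M'$ of $\mathfrak u'$ in $M_{\mathbb C}$ is $D$-invariant.

The group $\overline H$ acts on $M_{\mathbb C}/M'$ by $x\mapsto g\cdot x+c(g)$, and the kernel of $\pi$ acts trivially. This gives an algebraic affine action of $D$, which has a fixed point $x$ by complete reducibility. Thus $c(g)\equiv(1-g)\cdot x$ modulo $M'$. The normal form now gives
$$0=\sum_i\beta_i\cdot c(g_i)\equiv\varepsilon\cdot x .$$
Hence $c(g_i)\equiv(1-g_i)\varepsilon\cdot x\equiv0$ for all $i$, and so $M'=M_{\mathbb C}$. A subalgebra of a nilpotent Lie algebra that maps onto the abelianization is the whole algebra. Therefore $U\subseteq\overline H$, which proves the first claim.

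The closed group $\exp\mathfrak n_{\mathbb C}$ contains all commutators of $H^0$. By density it contains all commutators of $\overline H^{\,0}$. Passing to Lie algebras proves the second claim. ∎

We next describe the homomorphisms from $H$ to $\mathbb R$. The center of the algebra spanned by $\pi(H)$ is a product of number fields $F_j$. Correspondingly $\mathbb Q^n=\bigoplus_jW_j$, where $W_j$ is an $F_j$-space on which $\pi(H)$ acts $F_j$-linearly. Put
$$\delta(g)=\big(\det\nolimits_{F_j}(\pi(g)|_{W_j})\big)_j .$$

**Theorem 3.5** *The homomorphisms $H\to\mathbb R$ are exactly the maps $\varphi\circ c+\psi\circ\delta$, where $\varphi:M\to\mathbb R$ is $\mathbb Q$-linear and $H$-invariant, and $\psi:\delta(H)\to\mathbb R$ is a homomorphism. A rational basis for the space of their value vectors on $g_1,\dots,g_m$ can be found in polynomial time.*

**Proof:** Each such map is a homomorphism. Conversely, let $\chi:H\to\mathbb R$ be a homomorphism.

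On $H\cap\ker\pi$ the map $c$ is an equivariant homomorphism. If $\pi(x)=I$ and $c(x)=0$, then $\log x\in[\mathfrak u,\mathfrak u]\subseteq\mathfrak n$. So $x$ has a positive power in $N$, and $\chi(x)=0$. Hence on $H\cap\ker\pi$ we have $\chi=\varphi\circ c$, where $\varphi$ is an invariant functional on the span of $c(H\cap\ker\pi)$. Extend $\varphi$ to $M$ through an invariant complement. Then $\chi-\varphi\circ c=\chi_0\circ\pi$ for a homomorphism $\chi_0:\pi(H)\to\mathbb R$.

We must show that $\chi_0(\pi(g))=0$ whenever $\delta(g)=1$. Passing to a power, assume that $a=\pi(g)$ lies in $D^0$. Let $a^*$ be the product of the conjugates of $a$ by a set of coset representatives of $\pi(H)\cap D^0$ in $\pi(H)$.

The determinants of $a$ on the isotypic components of $\mathbb C^n$ are the Galois conjugates of the entries of $\delta(g)$, so they all equal $1$. By Clifford's theorem, the weights of $D^0$ in one isotypic component form a single orbit and have equal multiplicities. The product of their values at $a$ is therefore a root of unity. Each eigenvalue of $a^*$ is a power of such a product. Since $a^*$ is diagonalizable, it has finite order, and $\chi_0(a^*)=0$. But $\chi_0(a^*)$ is a positive multiple of $\chi_0(a)$, so $\chi_0(a)=0$.

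For the last claim, invariance of $\varphi$ is a rational linear condition. The value vectors of the maps $\psi\circ\delta$ are the vectors orthogonal to all multiplicative relations among the $\delta(g_i)$. We obtain these relations by applying (P3) in each $F_j$ and intersecting the lattices. ∎

## 4 Existence of Potentials

We use the following elementary fact.

> $(*)$ If a submonoid $P$ of a finite-dimensional rational vector space $X$ generates a dense convex cone in $X_{\mathbb R}$, then $P$ is a group.

Indeed, a dense convex cone is the whole space. So for $x\in P$, the vector $-x$ is a non-negative combination of elements of $P$, and the coefficients can be taken rational. Then $-kx\in P$ for some $k\ge1$, and $-x=-kx+(k-1)x\in P$.

**Lemma 4.1** *Let a submonoid $P$ generate a group $\Gamma$, and let $A$ be a normal subgroup with $PA=\Gamma$. Let $X$ be a finite-dimensional rational $\Gamma$-module. Let $\ell:A\to X$ be an equivariant homomorphism whose image spans $X$. Then the closed convex cone $K$ generated by $\ell(P\cap A)$ is $\Gamma$-invariant and spans $X_{\mathbb R}$.*

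**Proof:** Let $s\in P$, and choose $s'\in P$ with $ss'\in A$. For $x\in P\cap A$ and $k\ge1$ we have $sx^ks'\in P\cap A$, and
$$\ell(sx^ks')=k\,s\cdot\ell(x)+\ell(ss').$$
Dividing by $k$ and taking the limit gives $s\cdot\ell(x)\in K$. The group $A$ acts trivially on $X$, and $PA=\Gamma$. So $K$ is invariant.

Let $A_0$ be the preimage under $\ell$ of the span of $\ell(P\cap A)$. It is normal in $\Gamma$ and contains each product $ss'$ above. The image of $P$ in $\Gamma/A_0$ is therefore a group, and so it is all of $\Gamma/A_0$. Thus every $a\in A$ is congruent modulo $A_0$ to an element of $P$. That element lies in $P\cap A\subseteq A_0$. Hence $A_0=A$. ∎

In this situation the dual cone $K^*$, consisting of the real functionals that are non-negative on $K$, is closed and invariant and contains no line. It is non-zero unless $K=X_{\mathbb R}$.

**Lemma 4.2** *Let $P$ be a submonoid of a group, and let $Z$ be a central subgroup such that $P$ is a group modulo $Z$. Let $\varphi:Z\to\mathbb R$ be a homomorphism that is non-negative on $P\cap Z$. If $x,y\in P$ and $[x,y]=xyx^{-1}y^{-1}\in Z$, then $\varphi([x,y])=0$.*

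**Proof:** Choose $x',y'\in P$ with $xx',yy'\in Z$. For every $k\ge 1$, the element
$$x^ky^kx'^ky'^k=[x,y]^{k^2}(xx')^k(yy')^k$$
lies in $P\cap Z$. Letting $k$ grow shows that $\varphi([x,y])\ge0$. Exchanging $x$ and $y$ gives the opposite inequality. ∎

**Lemma 4.3** *Let $\mathfrak l$ be a finite-dimensional nilpotent rational Lie algebra, and let $P$ be a submonoid of $\exp\mathfrak l$. If $\log P$ generates a dense convex cone in $(\mathfrak l/[\mathfrak l,\mathfrak l])_{\mathbb R}$, then $P$ is a group.*

**Proof:** We use induction on the nilpotency class $r$. The abelian case is $(*)$. For $r\ge2$, let $\mathfrak z$ be the last non-zero term of the lower central series, and let $Z=\exp\mathfrak z$. By induction $P$ is a group modulo $Z$, so it suffices to prove that $P\cap Z$ is a group. By $(*)$, it suffices to show that a real functional $\varphi$ on $\mathfrak z$ that is non-negative on $\log(P\cap Z)$ must vanish.

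The space $\mathfrak z$ is spanned by the logarithms of the commutators $[x,y_0]$, where $x\in P$ and $y_0$ is an iterated commutator of $r-1$ elements of $P$. Some $y\in P$ is congruent to $y_0$ modulo $Z$, and then $[x,y_0]=[x,y]$. By Lemma 4.2, $\varphi$ vanishes on its logarithm. ∎

**Theorem 4.4** *Let $G$ be strongly connected, with labels in normal form that generate the virtually solvable group $H$. If $S$ is not a group, then there is a potential with a strict edge for an affine action of one of the following two kinds.*

*(i) $H'=H$, $\mu=1$, and $b:H\to\mathbb R$ is a homomorphism.*

*(ii) $H'$ is the stabilizer, under conjugation, of a homomorphism $\lambda:H^0\to\mathbb R_{>0}$, and $\mu$ extends $\lambda$. Moreover $b=\varphi\circ c$, where $\varphi:M\to\mathbb R$ is a non-zero $\mathbb Q$-linear map with $\varphi(g\cdot x)=\mu(g)\varphi(x)$ for all $g\in H'$. The index of $H'$ is at most $n^2$.*

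Together with Theorem 2.4(a), this gives the duality: either every edge is live or such a potential exists, and never both.

**Proof:** We distinguish two cases according to the image $P$ of $S$ in $\Gamma=H/N$.

*Case 1: $P$ is not a group.* The subgroup $A=H^0/N$ is finitely generated, abelian, normal and of finite index. Hence $PA=\Gamma$. Apply Lemma 4.1 to the natural map $\ell:A\to A\otimes\mathbb Q$.

Suppose $K$ is the whole space. By $(*)$, each $a\in P\cap A$ has a partner $a'\in P\cap A$ such that $aa'$ has finite order. So $a$ is invertible in $P$. Every element of $P$ has a positive power in $A$, so $P$ is a group, a contradiction.

Thus $K^*\neq0$. Summing the translates of a non-zero element of $K^*$ over $\Gamma/A$ gives an invariant $\varphi\in K^*$. It is non-zero because $K^*$ contains no line.

Compose $\varphi\circ\ell$ with the transfer homomorphism $\Gamma\to A$, which sends $a\in A$ to the product of its conjugates by coset representatives. The result is a homomorphism on $\Gamma$ whose restriction to $A$ is a positive multiple of $\varphi\circ\ell$. Let $b$ be its lift to $H$. Taking powers shows that $b\ge0$ on $S$. As $b\neq0$ and $S$ generates $H$, it is positive somewhere on $S$. Theorem 2.4(b) with $t_0=0$ gives (i).

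*Case 2: $P$ is a group, so that $SN=H$.* Apply Lemma 4.1 to the map $\ell:N\to X=\mathfrak n/[\mathfrak n,\mathfrak n]$ induced by the logarithm. If $K=X_{\mathbb R}$, then $S\cap N$ is a group by Lemma 4.3, and hence so is $S$. Therefore $K^*\ne0$. We proceed in four steps.

*Step 1: an eigenvector in $K^*$.* The elements of $H^0$ act on $X$ by commuting operators, since $N$ acts trivially. Choose a non-zero closed convex $H^0$-invariant subcone of $K^*$ of least dimension. Each operator has an eigenvector in this subcone, by Brouwer's theorem applied to a compact cross-section. The corresponding eigenspace meets the subcone in another invariant subcone. By minimality, each operator is a scalar on the chosen subcone. These scalars define a homomorphism $\lambda:H^0\to\mathbb R_{>0}$.

Let $H'$ be the stabilizer of $\lambda$. It preserves the cone of all $\lambda$-eigenvectors in $K^*$, and hence the span $Y$ of that cone. Put
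$$\mu(g)=|\det(g|_Y)|^{1/\dim Y},$$
where $g$ acts on functionals by composition. Then $\mu$ extends $\lambda$. Take a non-zero $\lambda$-eigenvector $\varphi_0\in K^*$, and sum $\mu(g)^{-1}\varphi_0\circ g$ over $H'/H^0$. We obtain a non-zero $\varphi\in K^*$ with $\varphi\circ g=\mu(g)\varphi$ for all $g\in H'$.

*Step 2: $\lambda\neq1$.* Otherwise $\varphi\circ\ell$ is invariant under conjugation by $H^0$. Let $N_0$ be its kernel. Then $Z=N/N_0$ is central in $H^0/N_0$ and contains all commutators of that group. Since $(S\cap H^0)N=H^0$, each of these commutators is the commutator of two elements from the image of $S\cap H^0$. By Lemma 4.2, $\varphi\circ\ell$ vanishes on them. They generate $Z$, so $\varphi=0$, a contradiction.

*Step 3: $\varphi$ extends to $M$.* Regard $\varphi$ as a functional on $\mathfrak n_{\mathbb C}$. The line it spans is invariant under $H^0$. By density and Theorem 3.4, it is invariant under $\overline H^{\,0}=U\rtimes D^0$. The unipotent group $U$ acts trivially on this line, so $\varphi([\mathfrak u,\mathfrak n])=0$. The torus $D^0$ acts on it by a character, which is non-trivial by Step 2.

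Write $\mathfrak u_{\mathbb C}=\mathfrak u_0\oplus\mathfrak u_+$, where $\mathfrak u_0$ is fixed by $D^0$ and $\mathfrak u_+$ is the sum of the other weight spaces. Then
$$\mathfrak u_+\subseteq[\mathfrak g,\mathfrak g]\subseteq\mathfrak n_{\mathbb C},$$
so $\varphi$ vanishes on $[\mathfrak u_{\mathbb C},\mathfrak u_+]$. It also vanishes on $[\mathfrak u_0,\mathfrak u_0]$, which is fixed by $D^0$. Thus $\varphi$ descends to the submodule $\mathfrak n/[\mathfrak u,\mathfrak u]$ of $M$. Extend it to $M$ through an $H$-invariant complement.

Now $b=\varphi\circ c$ and $\mu$ define an affine action of $H'$. Each $x\in N$ acts as the translation by $\varphi(\ell(x))$. These translations are non-negative for $x\in S\cap N$. At least one is positive, because $K$ spans $X_{\mathbb R}$.

The conjugates of $\lambda$ are distinct characters of $H^0$, each with an eigenfunctional on $M$. Hence $[H:H']\le\dim M\le n^2$.

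*Step 4: a point that is never moved down.* We claim that no $t\in\mathbb R$ is moved strictly down by two elements $s_1,s_2\in S\cap H'$ with $\mu(s_1)>1$ and $\mu(s_2)\le1$.

Suppose there is such a $t$. Shift the origin to $t$, which does not change $b$ on $N$. Replace $s_1$ and $s_2$ by powers lying in $H^0$. Then $b(s_1)<0$ and $b(s_2)<0$. Put $a=\mu(s_1)$ and $\alpha=\mu(s_2)$, and choose $w_i\in S$ with $s_iw_i\in N$.

As $H^0/N$ is abelian, $g=s_1^ks_2^lw_1^kw_2^l$ lies in $S\cap N$ for all $k,l\ge1$. We have
$$b(g)=b(s_1^k)+a^k\big(b(s_2^l)+\alpha^l\,b(w_1^k)\big)+\alpha^l\,b(w_2^l).$$
The first term is negative. Since $\mu(w_1)<1$, the numbers $|b(w_1^k)|$ are bounded by some constant $R$. Also
$$b(s_2^l)=b(s_2)(1+\alpha+\dots+\alpha^{l-1}).$$
Whether $\alpha<1$ or $\alpha=1$, we can therefore fix $l$ so that $b(s_2^l)+\alpha^lR<0$. Then $b(g)<0$ for large $k$. This contradicts Step 3 and proves the claim.

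We have $\mu(S\cap H')=\mu(H')\ne\{1\}$. So $S\cap H'$ contains both expanding maps ($\mu>1$) and contracting maps ($\mu<1$). An expanding map moves down exactly the points below its fixed point. A contracting map moves down exactly the points above its fixed point.

By the claim, $S\cap H'$ contains no negative translation, and the fixed point of each expanding element is at most the fixed point of each contracting element. Choose $t_0$ weakly between these two sets of fixed points. Then $s(t_0)\ge t_0$ for all $s\in S\cap H'$, and Theorem 2.4(b) gives (ii). ∎

## 5 Identity Cycles in Solvable Labeled Digraphs

To search for actions of kind (ii), we need the characters of $H^0$ on $M$. The index of $H^0$ may be exponential, so we cannot enumerate its cosets. It is enough to know the algebra it spans.

**Theorem 5.1** *Let $C\subseteq\operatorname{End}(M)$ be the rational span of the operators from $H^0$. A basis of $C$ can be computed in polynomial time.*

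**Proof:** The group $H$ acts completely reducibly on $\operatorname{End}(M)$ by conjugation. Apply (P1) to the algebra spanned by this action to find the isotypic components.

The subgroup $H^0$ acts trivially on a component exactly when the image of $H$ on that component is finite. One direction holds because $H^0$ has finite index. The other holds because $\overline H^{\,0}$ is connected. So (P2) identifies these components.

The centralizer of $C$ is the submodule fixed by $H^0$, which is the sum of the components just identified. The algebra $C$ is semisimple, because $H^0$ acts through a torus. Hence $C$ equals its double centralizer, which we obtain by solving linear equations. ∎

The group $H$ normalizes $C$. It therefore permutes the homomorphisms $\lambda:C\to\mathbb R$ by $\lambda^g(a)=\lambda(gag^{-1})$. There are at most $\dim M$ such homomorphisms.

**Algorithm DEADEDGE$(G,T)$**

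Input: a strongly connected digraph whose labels generate a virtually solvable subgroup of $GL_n(\mathbb Q)$.
Output: an edge that is not live, or None if all edges are live.

```
 1. Relabel as in Section 2, put the labels in normal form,
      and compute M and c
 2. LET H' = H and μ = 1, and let b range over all
      homomorphisms from H to R
 3. IF the potential LP for some edge e is feasible THEN RETURN e
 4. IF M = 0 THEN RETURN None ELSE compute C
 5. FOR EACH homomorphism λ from C to R DO
 6.    LET H' be the stabilizer of λ, and build its cover
 7.    LET B' be the span of the operators from H' on M
 8.    FOR EACH homomorphism μ from B' to R that is positive
          on all labels of the cover DO
 9.       LET b range over the maps φ∘c, where φ∘g = μ(g)φ
             for all labels g of the cover
10.       IF the potential LP for a lift of some edge e
             is feasible THEN RETURN e
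11.    END FOR EACH
12. END FOR EACH
13. RETURN None
```

**Algorithm ICYCLE$(G,T)$**

Input: a digraph whose labels generate a virtually solvable subgroup of $GL_n(\mathbb Q)$.
Output: the set of live edges.

```
1. REPEAT
2.    Delete all edges joining distinct strongly connected components
3.    CALL DEADEDGE on each component that has an edge, using the
         original labels, and delete the edges returned
4. UNTIL no edge was deleted in this iteration
5. RETURN the remaining edges
```

**Theorem 5.2** *Let $(G,T)$ be a digraph whose labels generate a virtually solvable subgroup of $GL_n(\mathbb Q)$. Algorithm ICYCLE returns exactly the edges that lie on identity cycles. It runs in deterministic time polynomial in $|V|$, $|E|$, $n$ and the binary length of the entries.*

**Proof:** We first verify DEADEDGE. Every pair $(\mu,b)$ that it considers is an affine action. So any edge it returns is not live, by Theorem 2.4(a).

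Conversely, suppose some edge is not live. Then $S$ is not a group, and Theorem 4.4 applies. An action of kind (i) is found in line 3. For an action of kind (ii), the operators from $H'$ multiply the non-zero functional $\varphi$ by scalars. So $\lambda$ and $\mu$ extend linearly to algebra homomorphisms on $C$ and $B'$. The stabilizer of the extension of $\lambda$ is $H'$. This action therefore occurs in the loops, and line 10 finds an edge.

We now bound the running time of DEADEDGE. Line 1 is polynomial by Theorem 3.2 and the remarks after Definition 3.3. Lines 2 and 4 are polynomial by Theorems 3.5 and 5.1. Each loop has polynomially many iterations, which are listed by (P1).

All members of the orbit of $\lambda$ map $C$ onto the same number field, so they can be compared exactly. Breadth-first search of this orbit gives coset representatives that are products of fewer than $n^2$ labels. Hence the cover, its labels and their values under $c$ have polynomial size, and these labels generate the algebra $B'$.

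The LP in line 10 has polynomially many variables and constraints. Its coefficients lie in the single real number field $\mu(B')$, whose degree is at most $\dim B'\le n^4$. It is solved by (P4).

ICYCLE deletes only edges that are not live, so it preserves every identity cycle. When it stops, DEADEDGE has confirmed that all remaining edges are live. There are at most $|E|+1$ iterations. Each starts from the original labels, so the sizes of the numbers do not accumulate. ∎

**Theorem 5.3** *The following problems are in P.*

*(a) The Identity Problem and the Group Problem for matrices that generate a virtually solvable subgroup of $GL_n(F)$. Here $n$ and the number field $F$ are part of the input, and $F$ is given by a minimal polynomial.*

*(b) For any fixed virtually polycyclic group, detecting identity cycles in digraphs labeled by words in its generators.*

**Proof:** For (a), replace each entry by its multiplication matrix over $\mathbb Q$. Use one vertex, with a loop for each generator. The semigroup contains $I$ exactly when some loop is live, and it is a group exactly when all loops are live.

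For (b), the group embeds in some $GL_n(\mathbb Z)$ by the Auslander–Swan theorem [21, Chapter 5]. A word evaluates to a matrix of polynomial size. ∎

The theorem of [15] is the case in which the labels are the matrices of translations of $\mathbb Q^k$.

## 6 Labels with Transcendental Entries

With algebraic entries, only finitely many multipliers $\mu$ need to be tried. Indeterminates produce a continuum of them, and the problem becomes hard. The connection with positive polynomials used below also underlies [10].

**Theorem 6.1** *The Identity Problem is coNP-hard for invertible upper triangular $2\times2$ matrices over $\mathbb Z[X_1^{\pm1},\dots,X_k^{\pm1}]$, where $k$ is part of the input.*

**Proof:** Take a graph on $k$ vertices with adjacency matrix $A$ and independence number $\alpha$, and a positive integer $t$. Deciding whether $\alpha\le t$ is coNP-complete. Put
$$\sigma=X_1+\dots+X_k,\qquad f=(2t+1)X^{\mathsf T}(I+A)X-2\sigma^2 .$$
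By the Motzkin–Straus theorem [17], the minimum of $X^{\mathsf T}(I+A)X$ on the standard simplex is $1/\alpha$. So $f$ is positive on the simplex if $\alpha\le t$. Otherwise $f$ is negative at some point with positive coordinates.

Write $(a,b)$ for $\begin{pmatrix}a&b\\0&1\end{pmatrix}$, so that $(a,b)(a',b')=(aa',b+ab')$. Our generators are
$$(X_i/X_j,\;1)\ \text{ for all } i,j,\qquad\text{and}\qquad(1,\;-f/X_1^2).$$

If $\alpha>t$, evaluate at a positive point where $f<0$. Both entries of every generator become positive. Every non-empty product then has $b>0$, so it is not $I$.

Suppose $\alpha\le t$. By Pólya's theorem [19], there is a $d$ such that every monomial of degree $d+2$ has a positive coefficient in $\sigma^df$. Put
$$p_1=\sigma^df/X_1^{d+2},\qquad p_2=\sigma^d/X_1^d .$$
The support $\Sigma$ of $p_1$ contains $1$ and the support of $p_2$. It is connected under multiplication by the monomials $X_i/X_j$.

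Take a closed walk from $1$ that stays in $\Sigma$ and visits all of it. The corresponding product of generators is $(1,p)$, where $p$ is supported in $\Sigma$. Choose a positive integer $L$ such that $Lp_1-p$ has non-negative coefficients.

At the first visit to each monomial of $\Sigma$, insert $(1,1)$ as many times as its coefficient in $Lp_1-p$. Also insert $(1,-f/X_1^2)$ as many times as its coefficient in $Lp_2$. The product becomes
$$(1,\;Lp_1-Lp_2f/X_1^2)=(1,0)=I .\qquad ∎$$

## 7 Conclusions and Open Problems

For rational labels, linear programming detects identity cycles throughout the virtually solvable side of the Tits alternative. Three questions remain.

Our algorithm proves that an identity cycle exists without constructing one. Can a straight-line program for such a cycle be found in polynomial time?

We have not tried to reduce the exponent of the running time. Can one avoid linear programming over number fields, or bound the number of rounds in terms of $n$ alone?

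Theorem 6.1 uses an unbounded number of indeterminates. Is cycle detection in P for virtually solvable groups over $\mathbb Q(X_1,\dots,X_k)$ when $k$ is fixed and degrees are written in unary?

## References

[1] L. Babai, R. Beals, J.-Y. Cai, G. Ivanyos and E. M. Luks. Multiplicative equations over commuting matrices. In *Proc. of SODA*, 1996.

[2] L. Babai, R. Beals and D. Rockmore. Deciding finiteness of matrix groups in deterministic polynomial time. In *Proc. of ISSAC*, 1993.

[3] R. Beals. Algorithms for matrix groups and the Tits alternative. *Journal of Computer and System Sciences*, 58, 1999.

[4] P. A. Beling. Exact algorithms for linear programming over algebraic extensions. *Algorithmica*, 31, 2001.

[5] P. C. Bell and I. Potapov. On the undecidability of the identity correspondence problem and its applications for word and matrix semigroups. *International Journal of Foundations of Computer Science*, 21, 2010.

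[6] C. Bodart, L. Ciobanu and G. Metcalfe. Ordering groups and the Identity Problem. Preprint, 2024.

[7] C. Bodart and R. Dong. The Identity Problem in virtually solvable matrix groups over algebraic numbers. Preprint, 2024.

[8] E. Cohen and N. Megiddo. Strongly polynomial-time and NC algorithms for detecting cycles in periodic graphs. *Journal of the ACM*, 40, 1993.

[9] R. Dong. The Identity Problem in nilpotent groups of bounded class. In *Proc. of SODA*, 2024.

[10] R. Dong. Semigroup algorithmic problems in metabelian groups. In *Proc. of STOC*, 2024.

[11] K. Friedl and L. Rónyai. Polynomial time solutions of some problems in computational algebra. In *Proc. of STOC*, 1985.

[12] G. Ge. *Algorithms Related to Multiplicative Representations of Algebraic Numbers*. PhD thesis, University of California, Berkeley, 1993.

[13] K. Iwano and K. Steiglitz. Testing for cycles in infinite graphs with periodic structure. In *Proc. of STOC*, 1987.

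[14] R. M. Karp, R. E. Miller and S. Winograd. The organization of computations for uniform recurrence equations. *Journal of the ACM*, 14, 1967.

[15] S. R. Kosaraju and G. F. Sullivan. Detecting cycles in dynamic graphs in polynomial time. In *Proc. of STOC*, 1988.

[16] J. D. Lawson. Maximal subsemigroups of Lie groups that are total. *Proceedings of the Edinburgh Mathematical Society*, 30, 1987.

[17] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

[18] J. F. Plante. Solvable groups acting on the line. *Transactions of the American Mathematical Society*, 278, 1983.

[19] G. Pólya. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, 73, 1928.

[20] V. A. Roman'kov. Undecidability of the submonoid membership problem for a sufficiently large finite direct power of the Heisenberg group. *Siberian Electronic Mathematical Reports*, 20, 2023.

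[21] D. Segal. *Polycyclic Groups*. Cambridge University Press, 1983.

[22] D. Shafrir. A saturation theorem for submonoids of nilpotent groups and the Identity Problem. Preprint, 2024.

[23] A. Borel. *Linear Algebraic Groups*, second edition. Springer, 1991.
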